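# The lower critical dimension of overlap gaps in lattices of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-species spherical spin glasses whose species are the sites of a $d$-dimensional torus. The interactions are supported in unit cells, and their strengths are independent and uniformly distributed around constant values. The number of spins per site tends to infinity first, and then the size of the torus. With constant strengths, the model is balanced and has the Parisi measure of a one-species model. For $d\le2$, we show that arbitrarily small fluctuations of the strengths make the support of the limiting Parisi measure connected at every positive temperature, and make the Edwards–Anderson parameter continuous in the temperature. In particular, the one-step replica symmetry breaking of the pure $p$-spin model becomes full replica symmetry breaking. For $d\ge3$ and interactions that connect the lattice, a non-degenerate one-step gap survives small fluctuations, and so does the discontinuous transition of the pure model.

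## 1. Introduction

This paper asks whether a balanced spherical spin glass keeps its type of replica symmetry breaking when its species are laid out on a large lattice and the balance is slightly disturbed at random. The answer depends on the dimension of the lattice. We start with the model.

Fix $d\ge1$. A *pattern* is a nonzero multi-index $a=(a_j)_{j\in\mathbb Z^d}$ supported in $\{0,1\}^d$. We write $x^a:=\prod_jx_j^{a_j}$, and call $|a|:=\sum_ja_j$ its degree. Fix a finite nonempty set $\mathcal P$ of patterns, with weights $c_a>0$. Let $\mathcal A_i$ be the set of their translates by $i\in\mathbb Z^d$, with the same weights, and let $\mathcal A$ be the disjoint union of the $\mathcal A_i$. For $\beta>0$ and $\varepsilon\in[0,1)$, set
$$
b_a:=\beta c_a(1+\varepsilon\omega_a),\qquad a\in\mathcal A,
$$
where the $\omega_a$ are independent and uniform on $[-1,1]$. We identify the torus $\Lambda_L:=(\mathbb Z/L\mathbb Z)^d$ with a cube centered at the origin, and define
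$$
\xi_L(x):=\sum_{i\in\Lambda_L}\sum_{a\in\mathcal A_i}b_a^2x^a,\qquad x\in\mathbb R^{\Lambda_L}.
$$
Each site carries a vector $\sigma_i\in\mathbb R^n$ with $|\sigma_i|^2=n$. Given the amplitudes $(b_a)$, the Hamiltonian $H_n$ is the centered Gaussian field with covariance $n\,\xi_L((\sigma_i\cdot\sigma_i'/n)_i)$. A basic example has the monomials $x_i^2x_j^2$ for nearest neighbors $i,j$. In this example $\xi_L$ is not convex.

For a probability measure $\mu$ with compact support in $[0,1)$, set
$$
\Delta_\mu(r):=\int_r^1\mu([0,s])\,ds,\qquad S(\mu):=\int_0^1\Big(\frac1{\Delta_\mu(r)}-\frac1{1-r}\Big)dr,\qquad \phi_\mu(r):=\int_0^r\frac{r-s}{\Delta_\mu(s)^2}\,ds .
$$
Chen and Mourrat [CM, Theorem 1.1] identified the free energy of every multi-species spherical model. Chen, Issa and Mourrat [CIM, Theorems 2.3 and 2.7] put the formula in Crisanti–Sommers form and proved that its optimizer is unique. We use the following statement. For every finite set $\Lambda$ of species of size $n$, and every polynomial $\xi$ with nonnegative coefficients and $\xi(0)=0$,
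$$
\lim_{n\to\infty}\frac1n\mathbb E\log\int e^{H_n(\sigma)}d\sigma=\frac12\inf_q\Big\{\sum_{i\in\Lambda}S(\mu_i)+\xi(\mathbf 1)-\int_0^1\xi(q(m))\,dm\Big\}.\tag{1.1}
$$
Here $d\sigma$ is the uniform probability measure. The path $q=(q_i)_{i\in\Lambda}$ is right-continuous and nondecreasing, with values in a compact subset of $[0,1)^\Lambda$. The measure $\mu_i$ is the law of $q_i(U)$, with $U$ uniform on $[0,1)$.

Let $q^L$ be the minimizer for $\xi_L$. The path $\bar q^L:=L^{-d}\sum_iq_i^L$ describes the total overlap of two replicas, in the sense of Remark 2.3. By Proposition 2.5, it converges as $L\to\infty$ to a deterministic path $\bar q$. We call the law $\bar\mu$ of $\bar q(U)$ the *Parisi measure* of the lattice model, and we set $q_{\rm EA}:=\max\operatorname{supp}\bar\mu$.

When $\varepsilon=0$, the model is balanced in the sense of [BS, CM]. In every dimension, $\bar\mu$ is then the Parisi measure $\mu_\star$ of the one-species model
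$$
\xi_\star(r):=\beta^2\sum_{a\in\mathcal P}c_a^2r^{|a|}.
$$
The support of $\mu_\star$ often has gaps. Our main result is that no gap exists in low dimension once $\varepsilon>0$.

**Theorem 1.1.** *Let $d\le2$ and $\varepsilon\in(0,1)$.*

1. *For every $\beta>0$, the path $\bar q$ is continuous. Equivalently, the support of $\bar\mu$ is an interval, possibly reduced to a point.*
2. *The map $\beta\mapsto q_{\rm EA}$ is continuous on $(0,\infty)$.*
3. *If every pattern has degree at least $3$, then $\operatorname{supp}\bar\mu=[0,q_{\rm EA}]$.*

Thus $k$-step replica symmetry breaking does not occur for any $k\ge1$. The next result shows that the restriction on $d$ is sharp. We say that $\mathcal P$ is *connected* if, for each coordinate vector, the support of some pattern contains two sites that differ by this vector. Recall that $\mu_\star$ is supported on the minimizers of $W:=\phi_{\mu_\star}-\xi_\star$; see Lemma 2.1.

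**Theorem 1.2.** *Let $d\ge3$ and let $\mathcal P$ be connected. Assume that, at $\beta=\beta_0$, the function $W$ has exactly two minimizers $w_-<w_+$ in $[0,1)$, and that $W''(w_\pm)>0$. For every $\eta>0$, there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $|\beta-\beta_0|\le\varepsilon_0$, then*
$$
\operatorname{supp}\bar\mu\subseteq[w_--\eta,w_-+\eta]\cup[w_+-\eta,w_++\eta].
$$
*If $\mu_\star$ charges both $w_-$ and $w_+$ at $\beta_0$, then $\varepsilon_0$ can be chosen so that $\bar\mu$ charges both intervals.*

For $p\ge3$, let $\beta_c^2$ be the minimum of $(-r-\log(1-r))/r^p$ over $(0,1)$, and let $r_c$ be the point where it is attained. In the one-species pure $p$-spin model, $q_{\rm EA}$ jumps from $0$ to $r_c$ at $\beta_c$, and $\mu_\star$ has two atoms for $\beta>\beta_c$.

**Corollary 1.3.** *Assume that all patterns have degree $p\ge3$ and that $\sum_{a\in\mathcal P}c_a^2=1$. Then $q_{\rm EA}>0$ if and only if $\beta(1+\varepsilon)>\beta_c$. Moreover:*

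1. *If $d\le2$ and $\varepsilon\in(0,1)$, then $\operatorname{supp}\bar\mu=[0,q_{\rm EA}]$ for every $\beta$, and $q_{\rm EA}$ is continuous in $\beta$.*
2. *Let $d\ge3$ and let $\mathcal P$ be connected. For each $\beta>\beta_c$, the support of $\bar\mu$ is disconnected for all small $\varepsilon$. For each $\eta>0$ and all small $\varepsilon$, the map $\beta\mapsto q_{\rm EA}$ has a discontinuity in $[\beta_c-\eta,\beta_c+\eta]$, with oscillation at least $r_c-\eta$.*

The transition of the pure model [CS] is the prototype of the random first-order transition in the theory of glasses [KTW], and its fate in finite dimension is disputed. On heuristic grounds, [SWHW, BCTT] relate it to the random field Ising model, which suggests that the lower critical dimension is two. In contrast, [Mo] argues that one-step breaking is unstable in every dimension. Lattice models with many spins per site were studied by the replica method in [CPR] and recently in [VKL], with coupling variances that do not depend on the site. Those works concern fluctuations at finite $n$, or translation-invariant saddle points. We take $n\to\infty$ first and impose the inhomogeneity, and we make no claim about finite $n$. In this setting, the random-field picture becomes a theorem, and the rounded phase is identified as full replica symmetry breaking. We know of no earlier rigorous result in which the dimension decides whether a Parisi measure has a gap.

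For classical lattice systems, the Imry–Ma argument [IM] was made rigorous by Aizenman and Wehr [AW] for $d\le2$. Order in the random field Ising model for $d\ge3$ was proved in [Im, BK], and again in [DZ]. These results do not apply here. The theorem of [AW] rules out jumps in a first derivative of the free energy, whereas our free energy is differentiable whether or not there is a gap. The points $q^L(m)$ are ground states of a ferromagnetic lattice energy. However, its on-site potentials are determined self-consistently by the whole disorder, so they could in principle screen it. They also have no symmetry exchanging the two phases.

Both proofs rest on a stability estimate that is uniform in the number of species (Lemma 2.2). It combines (1.1) with the convexity of the free energy in the amplitudes. For Theorem 1.1, we find an exact transformation of the amplitudes that moves every jump of the path from $m$ to $(1-\alpha)m$. If we apply it only in a box of side $\ell$, the system gains an energy of order $\alpha^2\ell^d$ by following it, and pays $\alpha\ell^{d-1}$ at the boundary. So the jump moves when $\alpha=K/\ell$ with $K$ large. For $d\le2$, such a change of the disorder has bounded entropy cost, and it cannot move the jump of a deterministic path. Shifts of this kind appear in [AP, Ch]. For Theorem 1.2, we use parametric submodular minimization to write the energy difference between the two phases, up to boundary terms, as the sum of a centered field that is Lipschitz in the disorder. This takes the place of the spin-flip symmetry in a Peierls argument.

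**Organization of the paper.** Section 2 proves the stability estimate and constructs the limit $L\to\infty$. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 treats pure models.

## 2. The variational problem and its infinite-volume limit

We first study (1.1) for an arbitrary finite set of species, and then specialize to the lattice. Throughout, $\|\cdot\|$ denotes the $L^2$ norm in the overlap variable.

### 2.1. Optimality and stability

Let $\Lambda$ be finite, and let $\xi_b:=\sum_ab_a^2\xi_a$ be a finite sum. Each $\xi_a$ is a polynomial with nonnegative coefficients, $\xi_a(0)=0$ and $\xi_a(\mathbf 1)=1$. For a probability measure $\nu$ with compact support in $[0,1)^\Lambda$ and marginals $\nu_i$, set
$$
\mathcal C_b(\nu):=\sum_iS(\nu_i)-\int\xi_b\,d\nu,\qquad G_{b,\nu}(x):=\sum_i\phi_{\nu_i}(x_i)-\xi_b(x).
$$
Among measures with given marginals, the monotone coupling maximizes the integral of every monomial. Hence the limit in (1.1) is
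$$
F(b):=\tfrac12\big(\xi_b(\mathbf 1)+\inf_\nu\mathcal C_b(\nu)\big).
$$
Since $\Delta_\mu(r)=1-r-\int(s-r)_+\mu(ds)$, we have $\int\phi_\mu\,d(\tilde\mu-\mu)=\int_0^1(\Delta_\mu-\Delta_{\tilde\mu})\Delta_\mu^{-2}$. Therefore
$$
\mathcal C_b(\tilde\nu)-\mathcal C_b(\nu)=\int G_{b,\nu}\,d(\tilde\nu-\nu)+\sum_i\int_0^1\frac{(\Delta_{\tilde\nu_i}-\Delta_{\nu_i})^2}{\Delta_{\nu_i}^2\Delta_{\tilde\nu_i}}.\tag{2.1}
$$
The denominators are at most $1$. The next lemma is the usual optimality criterion, as in [Ta, CIM], in quantitative form.

**Lemma 2.1 (Optimality).** *Let $\bar r<1$ satisfy $\bar r/(1-\bar r)\ge\max_i\partial_i\xi_b(\mathbf 1)$. The functional $\mathcal C_b$ has a unique monotone minimizer $\nu$, the law of $q(U)$ for a path $q$ with values in $[0,\bar r]^\Lambda$. Every $q(m)$ minimizes $G_{b,\nu}$ over $[0,1)^\Lambda$. With $\Delta_i[b]:=\Delta_{\nu_i}$, we have, for every $\tilde\nu$,*
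$$
\sum_i\|\Delta_{\tilde\nu_i}-\Delta_i[b]\|^2\le\mathcal C_b(\tilde\nu)-\mathcal C_b(\nu)\le\int G_{b,\tilde\nu}\,d\tilde\nu-\inf G_{b,\tilde\nu}.\tag{2.2}
$$

*Proof.* By compactness, there is a monotone minimizer $\nu$ among measures on $[0,\bar r]^\Lambda$. Apply (2.1) to $(1-t)\nu+t\delta_x$ and let $t\to0$. This shows that $\nu$ is supported on the minimizers of $G_{b,\nu}$ in $[0,\bar r]^\Lambda$. By right-continuity, every $q(m)$ is such a minimizer.

Since $\Delta_\mu(r)\le1-r$, we have $\phi_\mu'(r)\ge r/(1-r)$. Hence $G_{b,\nu}$ is nondecreasing in $x_i$ for $x_i\ge\bar r$, and these points also minimize it over $[0,1)^\Lambda$. Now (2.1) gives the first inequality in (2.2), and with it global minimality and uniqueness. Exchanging $\nu$ and $\tilde\nu$ in (2.1) gives the second inequality. $\square$

**Lemma 2.2 (Stability).** *The function $F$ is differentiable, with $\partial_aF(b)=b_a(1-\int\xi_a\,d\nu)$. For all $b$ and $\tilde b$,*
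$$
\sum_i\|\Delta_i[b]-\Delta_i[\tilde b]\|^2\le\sum_a(b_a-\tilde b_a)^2.\tag{2.3}
$$

*Proof.* We adapt the argument for differentiability in [Pa]. The Hamiltonian can be realized as a linear function of $b$, so $F$ is convex by (1.1). Let $\nu$ be the minimizer at $b$, and set $v_a:=1-\int\xi_a\,d\nu\in[0,1]$. The function
$$
\hat F(\tilde b):=\frac12\sum_iS(\nu_i)+\frac12\sum_av_a\tilde b_a^2
$$
satisfies $\hat F\ge F$, with equality at $b$. Hence $\nabla\hat F(b)$ is the only subgradient of $F$ at $b$. It follows that
$$
\mathcal C_{\tilde b}(\nu)-\inf\mathcal C_{\tilde b}=2(\hat F-F)(\tilde b)\le2\big(\hat F(\tilde b)-\hat F(b)-\nabla\hat F(b)\cdot(\tilde b-b)\big)=\sum_av_a(\tilde b_a-b_a)^2.
$$
We conclude by (2.2), applied at $\tilde b$. $\square$

*Remark 2.3.* Let $\bar R:=(nL^d)^{-1}\sum_i\sigma_i\cdot\sigma_i'$. Fix $k\ge1$, and add the term $\kappa^2(L^{-d}\sum_ix_i)^k$ to $\xi_L$. By Gaussian integration by parts, the $\kappa$-derivative of the free energy at finite $n$ is $\kappa(1-\mathbb E\langle\bar R^k\rangle)$, where $\langle\cdot\rangle$ is the Gibbs average. Convexity and Lemma 2.2 then give
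$$
\lim_{\kappa\downarrow0}\lim_{n\to\infty}\mathbb E\langle\bar R^k\rangle=\int_0^1\bar q^L(m)^k\,dm.
$$

### 2.2. Ground states on the lattice

We return to the lattice model and restrict $\beta$ to a bounded interval. We fix one $\bar r$ that satisfies the hypothesis of Lemma 2.1 for all $L$, $\varepsilon$ and $\omega$. Constants $C,c>0$ may depend on $d$, on the weighted patterns and on this interval.

On the compact set of probability measures on $[0,\bar r]$, the distance $\|\Delta_\mu-\Delta_{\tilde\mu}\|$ metrizes weak convergence, and so does the $L^1$ distance between quantile functions. Since $\Delta_\mu\ge1-\bar r$ on $[0,\bar r]$, we also have
$$
\|\phi_\mu-\phi_{\tilde\mu}\|_{C^1[0,\bar r]}\le C\|\Delta_\mu-\Delta_{\tilde\mu}\|.\tag{2.4}
$$

We write $\omega_a=\Theta(g_a)$, where the $g_a$ are independent standard Gaussians and $(1+\Theta)/2$ is their distribution function. Thus $0<\Theta'\le1$, and $\Theta''$ is bounded. A *factor* is a random field that is a measurable, translation-equivariant function of $g$. Factors are stationary and mixing.

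Distances, adjacency and connectedness refer to the $\ell^\infty$ norm, and $Q_R(i)$ is the ball of radius $R$ around $i$. We let $\partial A$ be the set of sites $i$ such that $Q_1(i)$ meets both $A$ and $A^c$. Given on-site functions $(\phi_i)$, set
$$
e_i(x):=\phi_i(x_i)-\sum_{a\in\mathcal A_i}b_a^2x^a,\qquad E_A(x):=\sum_{i\in A}e_i(x).
$$
A configuration $x$ with values in $[0,\bar r]$, on the torus or on $\mathbb Z^d$, is a *ground state* if $\sum_i(e_i(y)-e_i(x))\ge0$ for every such $y$ that differs from $x$ at finitely many sites. Monomials are supermodular, so the total energy $G$ is submodular:
$$
G(x\wedge y)+G(x\vee y)\le G(x)+G(y).
$$

**Lemma 2.4 (Ground states).** *Let $x$ be a ground state. For every configuration $y$ and every finite $A$,*
$$
E_A(x)\le E_A(y)+C\sum_{i\in\partial A}|x_i-y_i|,\tag{2.5}
$$
*where $C$ does not depend on the on-site functions. If $\phi_i=\phi_{\mu_i}$, then*
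$$
\phi_i'(x_i)=\sum_{a\in\mathcal A}b_a^2\,\partial_ix^a.\tag{2.6}
$$

*Proof.* Compare $x$ with the configuration equal to $y$ on $A$ and to $x$ elsewhere. The change of energy is $E_A(y)-E_A(x)$, up to the contribution of the unit cells that meet both $A$ and $A^c$. These cells lie in $\partial A$, which gives (2.5).

The identity (2.6) is the first-order condition when $0<x_i<\bar r$. It extends to the endpoints because its right side lies between $\phi_i'(0)=0$ and $\phi_i'(\bar r)$. $\square$

### 2.3. The limit of large tori

We write $\mu_i^L$ and $\Delta_i^L$ for the objects associated with $q_i^L$.

**Proposition 2.5 (Infinite-volume limit).** *There is a factor $(\mu_i)_{i\in\mathbb Z^d}$, with quantile functions $q_i$ and with $\Delta_i:=\Delta_{\mu_i}$, such that the following hold.*

1. *For every $i$, $\mathbb E\|\Delta_i^L-\Delta_i\|^2\to0$. Moreover, $\bar q^L\to\bar q:=\mathbb Eq_0$ in $L^1[0,1)$, in probability.*
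2. *The map $(\beta,\varepsilon)\mapsto\Delta_0$ is continuous in mean square. For $\varepsilon=0$, we have $\mu_i=\mu_\star$.*
3. *Almost surely, $q(m)$ for every $m\in[0,1)$, and $q(1^-)$, are ground states for the on-site functions $\phi_i:=\phi_{\mu_i}$.*

*Proof.* For a box $B$ of side $\ell$, let $(\Delta_i^B)_{i\in B}$ solve the problem with only the monomials supported in $B$. Setting to zero the $O(\ell^{d-1})$ amplitudes that join $B$ to its complement decouples the problem on the torus. Hence (2.3) gives
$$
\sum_{i\in B}\|\Delta_i^L-\Delta_i^B\|^2\le C\ell^{d-1}.
$$
Let $\Delta_i^{(\ell)}$ be the average of $\Delta_i^B$ over the boxes of side $\ell$ that contain $i$. It depends on finitely many $g_a$. By Jensen's inequality and translation invariance on the torus, $\mathbb E\|\Delta_i^L-\Delta_i^{(\ell)}\|^2\le C/\ell$ for all large $L$.

So $(\Delta_i^L)_L$ is Cauchy, and its limit $\Delta_i=\lim_\ell\Delta_i^{(\ell)}$ is a factor. The convergence of $\bar q^L$ follows from the same approximation and the law of large numbers for finitely dependent fields.

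The continuity in (2) follows from (2.3), divided by $L^d$. If $\varepsilon=0$, uniqueness forces all the $\mu_i^L$ to be equal, and (1.1) reduces to the one-species problem.

For (3), pass to a subsequence along which every $\mu_i^L$ converges almost surely. Then $q^L(m)\to q(m)$ sitewise for all but countably many $m$. By (2.4), the ground state property is preserved under this limit. It is also preserved under monotone limits in $m$. $\square$

## 3. Closing of the gaps in dimensions one and two

We first construct the transformation that moves the jumps of the path. We then realize it, approximately, by a change of the disorder with bounded cost.

### 3.1. Cooling a box

The transformation moves a small mass to the top of each $\mu_i$ and adjusts the radii of the spheres. It is inspired by the relation between positive temperature and ground states on smaller spheres in [Su].

We work on $\Lambda_L$ and drop the superscript $L$. Let $B$ be a box of side $\ell<L/2$. We write $a\subset B$ if $a$ is supported in $B$, and set
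$$
G_B(x):=\sum_{i\in B}\phi_i(x_i)-\sum_{a\subset B}b_a^2x^a.
$$
As in Lemma 2.1, its infimum over $[0,1)^B$ is attained in $[0,\bar r]^B$.

Fix $z\in[0,\bar r]^B$ and $0<\alpha\le(1-\bar r)/4$. Set $\rho_i:=1-\alpha(1-z_i)$ for $i\in B$, and $\rho_i:=1$ otherwise. Define
$$
\hat b_a:=\begin{cases}(1-\alpha)^{-1}\rho^{a/2}\,b_a&\text{if }a\subset B,\\ \rho^{a/2}\,b_a&\text{otherwise.}\end{cases}
$$
For $i\in B$, let $\hat\mu_i$ be the image of $(1-\alpha)\mu_i+\alpha\delta_{z_i}$ under $r\mapsto r/\rho_i$. Since $\Delta_\mu(r)=1-\int(r\vee s)\,\mu(ds)$, we have
$$
\rho_i\,\Delta_{\hat\mu_i}(r/\rho_i)=(1-\alpha)\Delta_i(r)-\alpha(r-z_i)_+.\tag{3.1}
$$

**Lemma 3.1 (Local cooling).** *With this notation,*
$$
\sum_{i\in B}\|\Delta_i[\hat b]-\Delta_{\hat\mu_i}\|^2\le C\alpha\Big(\ell^{d-1}+G_B(z)-\min G_B+\sum_{i\in B}\int(r-z_i)_+\,\mu_i(dr)\Big).
$$

*Proof.* Define a random configuration $X$ as follows. Outside $B$, it equals $q(U)$. Inside $B$, it equals $q(U/(1-\alpha))$ if $U<1-\alpha$, and $z$ otherwise. Let $\hat\nu$ be the law of $(X_i/\rho_i)_i$. Its marginals are $\hat\mu_i$ inside $B$ and $\mu_i$ outside. We bound the right side of (2.2) for $\hat b$ and $\hat\nu$.

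Set $\kappa:=(1-\alpha)^{-2}$. Differentiating twice and using (3.1), we find
$$
\phi_{\hat\mu_i}(r/\rho_i)=\kappa\phi_i(r)+\psi_i(r),
$$
where $\psi_i\ge0$ on $[0,\rho_i)$ and $\psi_i(r)\le C\alpha(r-z_i)_+$ on $[0,\bar r]$. With $G$ the energy of the original system, it follows that
$$
G_{\hat b,\hat\nu}\big((x_i/\rho_i)_i\big)=G(x)+(\kappa-1)G_B(x)+\sum_{i\in B}\psi_i(x_i).
$$
The right side of (2.2) is therefore at most
$$
\big(\mathbb E_UG(X)-\min G\big)+(\kappa-1)\big(\mathbb E_UG_B(X)-\min G_B\big)+\sum_{i\in B}\mathbb E_U\psi_i(X_i).\tag{3.2}
$$

Write $G=G_B+G_{B^c}-\xi_\partial$. The function $\xi_\partial$ is nondecreasing and satisfies $0\le\xi_\partial\le C\ell^{d-1}$. Since $q(m)$ minimizes $G$, we have $G_B(q(m))\le\min G_B+C\ell^{d-1}$. Moreover,
$$
\mathbb E_UG_B(X)=(1-\alpha)\,\mathbb E_UG_B(q(U))+\alpha G_B(z).
$$
As $\kappa-1\le C\alpha$, these two facts bound the second term in (3.2).

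On $\{U<1-\alpha\}$, we have $X\ge q(U)$, and hence $\xi_\partial(X)\ge\xi_\partial(q(U))$. Since $\min G=\mathbb E_UG(q(U))$, the first term in (3.2) is at most $\alpha(G_B(z)-\min G_B)+C\alpha\ell^{d-1}$. The bound on $\psi_i$ takes care of the last term. $\square$

### 3.2. Shifting the disorder

In the rest of this section, $d\le2$ and $\varepsilon>0$. The amplitudes $\hat b$ depend on the solution, so a deterministic shift of $g$ is not enough.

**Lemma 3.2 (Shifts of bounded cost).** *Let $(v_a)_{a\in\mathcal A}$ be a bounded factor, and let $K,\eta>0$. Let $B$ be the centered box of side $\ell$, and set $\alpha:=K/\ell$. On an extended probability space, there are fields $g^\sharp=g^{\sharp,\ell}$, with $g_a^\sharp=g_a$ unless $a\subset B$, such that the following hold.*

1. $\displaystyle\limsup_{\ell\to\infty}\ \frac1{\alpha^2\ell^d}\,\mathbb E\sum_{a\subset B}\big(b_a(g^\sharp)-b_a(g)-\alpha v_a\big)^2\le\eta.$
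2. *For every measurable $E$, $\mathbb P(g^\sharp\in E)\le C'\,\mathbb P(g\in E)^{1/2}$, where $C'$ does not depend on $\ell$.*
3. *For every bounded factor $(Y_i)$ with values in $L^1[0,1]$,*
$$
\lim_{\ell\to\infty}\ell^{-d}\sum_{i\in B}\mathbb E\|Y_i(g^\sharp)-Y_i(g)\|_{L^1}=0.
$$

*Proof.* Let $k_a:=\beta c_a\varepsilon\Theta'(g_a)$, which is positive and bounded. Bounded continuous functions of finitely many coordinates are dense in $L^2(k_a^2\,d\mathbb P)$. We can therefore choose such functions $f_a$, equivariantly, with
$$
\sum_{a\in\mathcal A_0}\mathbb E\big(k_af_a(g)-v_a\big)^2<\eta.
$$
Write $g=\sqrt{1-s^2}\,g'+sg''$, with $g'$ and $g''$ independent standard Gaussian fields. For $s>0$ small enough, the inequality remains true with $f_a(g')$ in place of $f_a(g)$. Fix such an $s$, and set
$$
g_a^\sharp:=g_a+\alpha f_a(g')\qquad\text{for }a\subset B.
$$
Taylor's formula gives (1).

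Conditionally on $g'$, we have shifted $g''$ by a deterministic vector of squared norm $O(\alpha^2\ell^d)$. Since $\alpha^2\ell^d=K^2\ell^{d-2}\le K^2$, the density of the shifted law has a bounded second moment. The Cauchy–Schwarz inequality gives (2).

For (3), fix $\eta'>0$. Approximate $Y_0$ within $\eta'$ in mean by a bounded Lipschitz function $Y_0'$ of finitely many coordinates. By the ergodic theorem,
$$
\ell^{-d}\sum_{i\in B}\|Y_i-Y_i'\|_{L^1}\le2\eta'
$$
with probability tending to one. By (2), the same holds when $g$ is replaced by $g^\sharp$. Finally, $\sup_a|g_a^\sharp-g_a|\to0$, so $Y_i'(g^\sharp)-Y_i'(g)\to0$ uniformly. We let $\eta'\to0$. $\square$

### 3.3. Proof of Theorem 1.1

*Step 1: The maximal ground state.* By submodularity [To], the minimizers of the energy in a finite set with a given boundary condition have a largest element, which is nondecreasing in the boundary condition. With boundary condition $\bar r$, this largest minimizer decreases as the set grows, and it dominates every ground state. Its limit $z$ is therefore the largest ground state on $\mathbb Z^d$, and it is a factor. In particular, $z\ge q(1^-)$.

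Fix $m_*\in(0,1]$, and set
$$
I_i:=\{r\in[0,1]:\mu_i([0,r])=m_*\},\qquad\theta:=\mathbb E\,\big|I_0\cap[0,z_0]\big|.
$$
Each $I_i$ is an interval, possibly empty, on which $\Delta_i$ has slope $-m_*$. If $m_*<1$, then $\theta=\bar q(m_*)-\bar q(m_*^-)$. If $m_*=1$, then $\theta=\mathbb E[z_0-q_0(1^-)]$. We show that $\theta=0$.

*Step 2: The shifted system follows the cooling.* Apply Lemma 3.2 with
$$
v_a:=b_a\Big(1-\frac12\sum_ja_j(1-z_j)\Big).
$$
Define $\hat b$ using the restriction of $z$ to $B$. For $a\subset B$, we have $\hat b_a=b_a+\alpha v_a+O(\alpha^2)$. For the $O(\ell^{d-1})$ monomials that cross the boundary of $B$, we have $\hat b_a=b_a+O(\alpha)$. The other amplitudes are unchanged.

On $\Lambda_L$, we combine Lemma 3.1 with (2.3), applied to $\hat b$ and $b(g^\sharp)$. We then let $L\to\infty$ at fixed $\ell$. By Lemma 3.2(2), $\Delta_i^L(g^\sharp)\to\Delta_i(g^\sharp)$ in probability. The right side in Lemma 3.1 is continuous in $(\mu_i)_{i\in B}$. In the limit, its last sum vanishes because $z\ge q(1^-)$, and $G_B(z)-\min G_B\le C\ell^{d-1}$ by (2.5). With $\hat\mu_i$ now built from the infinite-volume measure $\mu_i$, we obtain
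$$
\sum_{i\in B}\|\Delta_i(g^\sharp)-\Delta_{\hat\mu_i}\|^2\le C\alpha\ell^{d-1}+2\sum_a\big(b_a(g^\sharp)-\hat b_a\big)^2.
$$
Hence, with $C$ independent of $K$ and $\eta$,
$$
\limsup_{\ell\to\infty}\frac1{\alpha^2\ell^d}\,\mathbb E\sum_{i\in B}\|\Delta_i(g^\sharp)-\Delta_{\hat\mu_i}\|^2\le\frac CK+C\eta.\tag{3.3}
$$

*Step 3: The shifted system keeps its slope.* Consider the interval
$$
J_i:=I_i(g^\sharp)\cap\rho_i^{-1}\big(I_i\cap[0,z_i]\big).
$$
On $J_i$, the function $\Delta_i(g^\sharp)$ has slope $-m_*$, while $\Delta_{\hat\mu_i}$ has slope $-(1-\alpha)m_*$ by (3.1). Therefore
$$
\|\Delta_i(g^\sharp)-\Delta_{\hat\mu_i}\|^2\ge\tfrac1{12}\alpha^2m_*^2|J_i|^3.
$$
Moreover,
$$
|J_i|\ge\big|I_i\cap[0,z_i]\big|-\big|I_i\,\triangle\,I_i(g^\sharp)\big|-C\alpha.
$$
By Lemma 3.2(3) with $Y_i=\mathbb 1_{I_i}$, and by Jensen's inequality, the left side of (3.3) is at least $m_*^2\theta^3/12$. Since $K$ and $\eta$ are arbitrary, $\theta=0$. This proves part (1), and it also shows that $z=q(1^-)$ almost surely.

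*Step 4: Continuity in the temperature.* We have $q_{\rm EA}=\sup_{m<1}(1-m)^{-1}\int_m^1\bar q$. By Proposition 2.5(2), it is lower semicontinuous in $\beta$.

Let $\beta_k\to\beta$, and pass to a subsequence along which every $\mu_i^{\beta_k}$ converges almost surely. Each sitewise limit point of $q^{\beta_k}(1^-)$ is a ground state at $\beta$. It is thus at most $z=q^\beta(1^-)$. Fatou's lemma gives $\limsup_kq_{\rm EA}(\beta_k)\le q_{\rm EA}(\beta)$, which proves part (2).

*Step 5: The bottom of the support.* Assume that all degrees are at least $3$, and let $x:=q(0)$. The function $\Delta_i$ is constant on $[0,x_i]$, so $\phi_i(x_i)=\frac12x_i\phi_i'(x_i)$. By (2.6) and stationarity,
$$
\mathbb E\phi_0(x_0)=\frac12\sum_{a\in\mathcal A_0}|a|\,\mathbb E[b_a^2x^a]\ge\frac32\sum_{a\in\mathcal A_0}\mathbb E[b_a^2x^a].
$$
Hence $\mathbb Ee_0(x)\ge\frac13\mathbb E\phi_0(x_0)$. On the other hand, (2.5) with $y=0$ in large boxes gives $\mathbb Ee_0(x)\le0$. So $x_0=0$ almost surely, which proves part (3). $\square$

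## 4. Persistence of the gap in higher dimensions

We work under the assumptions of Theorem 1.2, with $\varepsilon$ and $|\beta-\beta_0|$ at most $\varepsilon_0\le1/2$. The functions $W$, $\xi_\star$, $\Delta_\star:=\Delta_{\mu_\star}$ and $\phi_\star:=\phi_{\mu_\star}$ are taken at $\beta_0$. Constants may depend on $\beta_0$.

Let $e_i^\circ$ and $\xi^\circ$ be the energy density and the interaction at $\beta=\beta_0$ and $\varepsilon=0$. With $W_0:=\min W$, set
$$
h_i(x):=W(x_i)-W_0+\beta_0^2\sum_{a\in\mathcal A_i}c_a^2\Big(\sum_j\frac{a_j}{|a|}x_j^{|a|}-x^a\Big).
$$
By the arithmetic–geometric mean inequality, $h_i\ge0$. The difference $h_i-e_i^\circ+W_0$ is a linear combination of the discrete gradients $x_j^{|a|}-x_i^{|a|}$, with $j-i\in\{0,1\}^d$. Hence, for every finite $A$ and every $w\in[0,\bar r]$,
$$
\Big|\sum_{i\in A}\big(h_i(x)-e_i^\circ(x)+W_0\big)\Big|\le C\sum_{i\in\partial A}|x_i-w|.\tag{4.1}
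$$

### 4.1. Response to a uniform field

A ground state does not depend continuously on the energy. The family of ground states in all uniform fields does. This is a form of the known link between parametric submodular minimization and total variation denoising [Cha, Ba], and we include a proof.

Let $G$ be a $C^1$ submodular function on $[0,\bar r]^\Lambda$, with $\Lambda$ finite. For $t\in\mathbb R$, let $x(t)$ be any minimizer of $G(x)-t\sum_ix_i$. For $s<t$, comparison with $x(s)\wedge x(t)$ and $x(s)\vee x(t)$ gives
$$
(t-s)\sum_i\big(x_i(s)-x_i(t)\big)_+\le0.
$$
So $x(\cdot)$ is nondecreasing for every choice of minimizers, and two choices agree for all but countably many $t$. For large $T$, we have $x(-T)=0$ and $x(T)=\bar r\mathbf 1$. Set
$$
u_i(r):=\inf\{t:x_i(t)>r\},\qquad r\in[0,\bar r).
$$

**Lemma 4.1 (Response to a field).** *Every $x(t)$ minimizes $G(x)-\sum_i\int_0^{x_i}u_i$. If $\tilde G$ is another such function and $\kappa_i:=\sup|\partial_i(G-\tilde G)|$, then*
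$$
\int_{\mathbb R}|x_i(t)-\tilde x_i(t)|\,dt=\|u_i-\tilde u_i\|_{L^1}\qquad\text{and}\qquad\sum_i\|u_i-\tilde u_i\|^2\le\sum_i\kappa_i^2.\tag{4.2}
$$

*Proof.* Fix $y$, and let $y^t:=y\wedge x(t)$. For $s<t$, submodularity and the minimality of $x(s)$ give
$$
G(y^t)-G(y^s)\ge G\big(y^t\vee x(s)\big)-G(x(s))\ge s\sum_i(y_i^t-y_i^s).
$$
On $(y_i^s,y_i^t)$, we have $s\le u_i\le t$. Summing over a fine partition of $[-T,T]$ yields
$$
G(y)-G(0)\ge\sum_i\int_0^{y_i}u_i.
$$
For $y=x(t)$, the reverse inequality follows in the same way from $G(x(t))-G(x(s))\le t\sum_i(x_i(t)-x_i(s))$. This proves the first assertion.

Applying it to both $G$ and $\tilde G$, we get
$$
\sum_i\int_{x_i(t)}^{\tilde x_i(t)}(u_i-\tilde u_i)\le(G-\tilde G)(\tilde x(t))-(G-\tilde G)(x(t))\le\sum_i\kappa_i|x_i(t)-\tilde x_i(t)|.
$$
For almost every $(r,t)$, the conditions $r<x_i(t)$ and $t>u_i(r)$ are equivalent. This gives the identity in (4.2). Integrating the last display in $t$ then gives
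$$
\sum_i\|u_i-\tilde u_i\|^2\le\sum_i\kappa_i\|u_i-\tilde u_i\|_{L^1},
$$
and we conclude by the Cauchy–Schwarz inequality. $\square$

**Lemma 4.2 (Energies of the two phases).** *There is a function $\gamma=\gamma(t_0)$, tending to zero as $t_0\to0$, with the following property. Let $t_0\in(0,1]$, and let $m\in(0,1)$ be a continuity point of $\bar q$. There is a stationary field $(y_i,\chi_i^+,\chi_i^-,\varrho_i)_{i\in\mathbb Z^d}$ such that $y$ has the law of $q(m)$, $0\le\varrho_i\le C$, $\mathbb E\varrho_i\le C\varepsilon_0$, and*
$$
|\phi_\star'(y_i)-\partial_i\xi^\circ(y)|\le C\varrho_i,\qquad|\chi_i^\pm|\le C\gamma+\frac C{t_0}\sum_{j\in Q_1(i)}\varrho_j.\tag{4.3}
$$
*For every finite $A$ and each sign,*
$$
\Big|\sum_{i\in A}\big(h_i(y)-\chi_i^\pm\big)\Big|\le C\sum_{i\in\partial A}\Big(|y_i-w_\pm|+\gamma+\frac{\varrho_i}{t_0}\Big).\tag{4.4}
$$
*Finally, for $Z=\chi^+-\chi^-$ and for $Z=\varrho-\mathbb E\varrho$, and for every finitely supported $f$,*
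$$
\mathbb E\exp\Big(\sum_if_iZ_i\Big)\le\exp\Big(s^2\sum_if_i^2\Big),\qquad s:=C\varepsilon_0/t_0.\tag{4.5}
$$

*Proof.* We construct the fields on $\Lambda_L$, with $y:=q^L(m)$. They are bounded, so a subsequence converges in law as $L\to\infty$, and all the stated properties pass to the limit. Since $q_0$ is almost surely continuous at $m$, the limit of $y$ has the law of $q(m)$.

*Step 1: The error field.* Apply Lemma 4.1 to $G=\sum_ie_i$, choosing $x(0)=y$. For the energy $\sum_ie_i^\circ=\sum_i(h_i+W_0)$, we may take as minimizer the constant configuration equal to a minimizer $r(t)$ of $W(r)-tr$. Let $u_\star$ be the corresponding function $u_i$. By monotonicity, $r(t)\to w_\pm$ as $t\to0^\pm$. Set
$$
\gamma:=t_0+\max_\pm|r(\pm t_0)-w_\pm|,\qquad\varrho_i:=\varepsilon+|\beta-\beta_0|+\|\Delta_i^L-\Delta_\star\|+\|u_i-u_\star\|.
$$
For two sets of amplitudes, (2.3), (2.4) and (4.2) give
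$$
\sum_i\big(\|\Delta_i[b]-\Delta_i[\tilde b]\|^2+\|u_i-\tilde u_i\|^2\big)\le C\sum_a(b_a-\tilde b_a)^2.\tag{4.6}
$$
Thus $\mathbb E\varrho_i\le C\varepsilon_0$, and $g\mapsto\varrho$ is $C\varepsilon$-Lipschitz from $\ell^2$ to $\ell^2$. The first bound in (4.3) follows from (2.4) and (2.6). By (4.2), we also have
$$
\frac1{t_0}\int_0^{t_0}|x_i(\pm t)-w_\pm|\,dt\le\gamma+\frac{\varrho_i}{t_0}.\tag{4.7}
$$

*Step 2: The phase energies.* Replace each $\phi_i(r)$ by $\phi_i(r)-\int_{y_i}^ru_i$. By Lemma 4.1, every $x(t)$ is a ground state of the new energy. The new energy density at $x(t)$ is
$$
\epsilon_i(t):=e_i(x(t))-tx_i(t)+\int_0^tx_i(s)\,ds,
$$
and $\epsilon_i(0)=e_i(y)$. Applying (2.5) in both directions gives
$$
\Big|\sum_{i\in A}\big(e_i(y)-\epsilon_i(t)\big)\Big|\le C\sum_{i\in\partial A}|y_i-x_i(t)|.\tag{4.8}
$$
Define
$$
\chi_i^\pm:=\frac1{t_0}\int_0^{t_0}\epsilon_i(\pm t)\,dt-W_0+e_i^\circ(y)-e_i(y).
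$$
Then (4.4) follows from (4.1), (4.7) and (4.8). The second bound in (4.3) follows from (4.7), since $|e_i-e_i^\circ|\le C\varrho_i$ and $e_i^\circ(w_\pm\mathbf 1)=W_0$.

*Step 3: Concentration.* Taking $A=\Lambda_L$ in (4.8) shows that $\sum_i(\chi_i^+-\chi_i^-)=0$. By translation invariance, $\chi^+-\chi^-$ is centered. This difference does not involve $y$. By (4.2) and (4.6), it is $C\varepsilon/t_0$-Lipschitz in $g$, from $\ell^2$ to $\ell^2$. Gaussian concentration gives (4.5). $\square$

### 4.2. Sums over the interiors of contours

Let $\mathcal V_N$ be the family of finite sets $V\subset\mathbb Z^d$ with the following property: some connected set $\Gamma\ni0$ with $|\Gamma|=N$ contains an endpoint of every nearest-neighbor edge between $V$ and $V^c$. The next lemma is the coarse-graining estimate of Fisher, Fröhlich and Spencer [FFS]; see also [DZ].

**Lemma 4.3 (Coarse graining).** *Let $d\ge3$, and let $Z$ satisfy the inequality in (4.5) for some $s>0$. If $\lambda\ge Cs$, then*
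$$
\mathbb P\Big(\max_{V\in\mathcal V_N}\Big|\sum_{i\in V}Z_i\Big|>\lambda N\Big)\le C\log(2N)\exp\big(-c\lambda^2N^{1/4}/s^2\big).
$$

*Proof.* Let $V_k$ be the union of the dyadic cubes of side $2^k$ that are more than half filled by $V$. In a box $Q$ with sides at most $2^{k+1}$, the discrete Poincaré inequality bounds $\min(|Q\cap V|,|Q\setminus V|)$ by $C2^k$ times the number of boundary edges of $V$ in $Q$. There are at most $2dN$ boundary edges in total.

Applying this to single cubes gives $|V\triangle V_k|\le C2^kN$. Applying it to unions of two cubes that share a face shows that at most $M_k:=CN2^{-k(d-1)}$ such pairs have exactly one cube in $V_k$. These pairs determine $V_k$, and each contains a point of $\Gamma$. In particular, $V_k$ is empty if $M_k<1$.

Suppose that $M_k\ge1$. Choose a point of $\Gamma$ in each pair, and order these points along a walk of length at most $2N$ that starts at $0$ and covers $\Gamma$. Counting the possible increments, we see that the number of possible sets $V_k$ is at most
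$$
\exp\big(CM_k\log(2+N/M_k)\big)\le\exp\big(C(k+1)N2^{-2k}\big).
$$
For a given pair $(V_k,V_{k+1})$, the sums of $Z$ over the two sets differ by more than $(1-2^{-1/4})2^{-k/4}\lambda N$ with probability at most $2\exp(-c\lambda^2N2^{-3k/2}/s^2)$. For $\lambda\ge Cs$, this bound absorbs the number of pairs. Since $M_k\ge1$ implies $N2^{-3k/2}\ge cN^{1/4}$, summing over $k$ completes the proof. $\square$

### 4.3. Proof of Theorem 1.2

Fix a continuity point $m\in(0,1)$ of $\bar q$, and take the fields of Lemma 4.2. All constants below are independent of $m$.

*Step 1: Good and bad sites.* Since $W''(w_\pm)>0$, there are $\eta_0<\min\{\eta,w_+-w_-\}/2$ and $\vartheta<1$ such that
$$
\xi_\star''(w_\pm+\eta_0)\le\vartheta\min_{|r-w_\pm|\le\eta_0}\phi_\star''(r).
$$
Call a site $i$ *good with sign $\pm$* if $|y_j-w_\pm|\le\eta_0$ on $Q_1(i)$, and *bad* if this holds for neither sign. Adjacent good sites have the same sign.

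Since $\mathcal P$ is connected, $\sum_{j\in Q_2(i)}h_j(y)$ vanishes only if $y$ is constant on $Q_1(i)$, with value $w_-$ or $w_+$. By compactness, there is $\tau>0$ such that
$$
\sum_{j\in Q_2(i)}h_j(y)\ge\tau\qquad\text{for every bad site }i.\tag{4.9}
$$

We have $\phi_\star'(w_\pm)=\partial_i\xi^\circ(w_\pm\mathbf 1)$ and $\sum_j\partial_j\partial_i\xi^\circ(r\mathbf 1)=\xi_\star''(r)$. So at a good site with sign $\pm$, (4.3) gives
$$
|y_i-w_\pm|\le\vartheta\max_{j\in Q_1(i)}|y_j-w_\pm|+C\varrho_i.
$$
Let $R\ge2$, and let $\mathcal T$ be the union of the balls $Q_R(i)$ over all bad sites $i$. If $i$ is within distance $1$ of $\mathcal T^c$, then all sites of $Q_{R-1}(i)$ are good. Iterating the last inequality gives
$$
|y_i-w_\pm|\le\vartheta^R+C\max_{j\in Q_R(i)}\varrho_j,\tag{4.10}
$$
where $\pm$ is the sign of $i$.

*Step 2: The energy of a contour.* We consider two kinds of finite connected sets $\Gamma$:

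- (a) $\Gamma$ is a finite component of $\mathcal T$;
- (b) $B$ is a box of side $\ell$, and $\Gamma$ is the component of $B\cap(\mathcal T\cup\partial B)$ that contains $B\cap\partial B$.

Let $A_1,A_2,\dots$ be the finite components of $\Gamma^c$, and let $V(\Gamma)$ be their union with $\Gamma$.

We use the following fact [Ti]: if a finite set $A$ and its complement are both connected, then so are $\partial A\cap A$ and $\partial A\setminus A$. Every site of $\partial A_j$ is within distance $1$ of $\mathcal T^c$. Hence all sites of $\partial A_j$ are good, have a common sign, and satisfy (4.10). In case (a), the same holds for $\partial V(\Gamma)$. In case (b), we have $V(\Gamma)=B$, and we give it the sign $+$.

Apply (4.4) to $V(\Gamma)$ and to each $A_j$, each with its own sign, and subtract. Let $V'$ be the union of the $A_j$ whose sign differs from that of $V(\Gamma)$. What remains of the phase energies is the sum of $\chi^+$ or $\chi^-$ over $\Gamma$, which we bound by (4.3), and the sum of $\pm(\chi^+-\chi^-)$ over $V'$. All the boundaries lie within distance $1$ of $\Gamma$, and each site belongs to a bounded number of them. Let $\Gamma^+$ be the $(R+1)$-neighborhood of $\Gamma$. We obtain
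$$
\sum_{i\in\Gamma}h_i(y)\le C(\vartheta^R+\gamma)|\Gamma|+\Big|\sum_{i\in V'}(\chi_i^+-\chi_i^-)\Big|+C'\sum_{i\in\Gamma^+}\varrho_i+C'\ell^{d-1}\mathbb 1_{\rm(b)}.
$$
Here $C'$ depends on $R$ and $t_0$, and $C$ does not.

In case (a), $\Gamma$ is a union of balls $Q_R(i)$ centered at bad sites. By (4.9), the left side is then at least $\tau5^{-d}(2R+1)^{-d}|\Gamma|$. In case (b), the same holds after discarding the $O(R\ell^{d-1})$ sites within distance $2R+1$ of $B^c$.

We choose $R$ large, and then $t_0$ small, so that $C(\vartheta^R+\gamma)\le\frac12\tau5^{-d}(2R+1)^{-d}$. For some $\lambda>0$, this yields
$$
3\lambda|\Gamma|\le\Big|\sum_{i\in V'}(\chi_i^+-\chi_i^-)\Big|+C'\sum_{i\in\Gamma^+}\varrho_i+C'\ell^{d-1}\mathbb 1_{\rm(b)}.\tag{4.11}
$$
From now on, $R$ and $t_0$ are fixed, and constants may depend on them.

*Step 3: Contours are rare and finite.* Let $\mathcal E_N(i)$ be the event that at least one of the following holds:

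- some $V'\in i+\mathcal V_N$ makes the first term on the right of (4.11) larger than $\lambda N$;
- some connected $\Gamma\ni i$ with $|\Gamma|=N$ makes the second term larger than $\lambda N$.

There are at most $C^N$ such sets $\Gamma$. By (4.5), the bound $\mathbb E\varrho_i\le C\varepsilon_0$, and Lemma 4.3, we have for small $\varepsilon_0$
$$
\mathbb P(\mathcal E_N(i))\le p_N:=C\log(2N)\exp(-cN^{1/4}/\varepsilon_0^2).
$$

By (4.11), a component $\Gamma\ni i$ of $\mathcal T$ with $N$ sites forces $\mathcal E_N(i)$. If $0\in V(\Gamma)$, then $\Gamma$ meets $Q_N(0)$. So the probability that $0\in V(\Gamma)$ for some finite component $\Gamma$ is at most
$$
\pi:=\sum_{N\ge1}(2N+1)^dp_N,
$$
which tends to zero with $\varepsilon_0$.

In case (b), $\Gamma$ contains a given corner of $B$ and has at least $\ell$ sites. By (4.11), we have $\lambda|\Gamma|\le C'\ell^{d-1}$ outside an event of probability at most $\sum_{N\ge\ell}p_N$. Every site of $B$ that lies in an infinite component of $\mathcal T$ belongs to $\Gamma$. Using stationarity and letting $\ell\to\infty$, we see that $\mathcal T$ has almost surely no infinite component.

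*Step 4: Conclusion.* Suppose that neither $0$ nor $j$ belongs to any of the sets $V(\Gamma)$ from case (a). A path from $0$ to $j$ can be rerouted along $\partial V(\Gamma)\setminus V(\Gamma)$ for each component $\Gamma$ that it meets. The resulting path avoids $\mathcal T$, so $0$ and $j$ are good with the same sign.

Set $P_\pm:=\mathbb P(|y_0-w_\pm|\le\eta_0)$. Then $P_++P_-\ge1-\pi$. Since $y$ is mixing, letting $|j|\to\infty$ gives $P_+P_-\le2\pi$. For small $\varepsilon_0$, the value $\bar q(m)=\mathbb Ey_0$ is therefore within $\eta$ of $w_-$ or of $w_+$. By right-continuity, this holds for every $m\in[0,1)$.

Finally, by Proposition 2.5(2), $\bar\mu$ converges weakly to $\mu_\star$ as $(\beta,\varepsilon)\to(\beta_0,0)$. This gives the last assertion of the theorem. $\square$

## 5. Pure models

We prove Corollary 1.3. The first step is the classical analysis of the one-species model [CS, Ta], which we repeat in order to check the non-degeneracy.

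*Step 1: The two wells.* Here $\xi_\star(r)=\beta^2r^p$. The function $W''$ has the sign of $(\xi_\star'')^{-1/2}-\Delta_{\mu_\star}$. This difference is strictly convex on $(0,1)$ and positive near both ends. So $W''>0$ outside a closed interval $[r_1,r_2]\subset(0,1)$, possibly empty, and $W''<0$ in its interior.

Since $W(0)=W'(0)=0$, a positive minimizer $w_+$ must be preceded by a point where $W'<0$. It thus lies beyond $r_2$, it is unique, and $W''(w_+)>0$. The measure $\mu_\star$ cannot be $\delta_{w_+}$, since $W''$ would then be decreasing on $[0,w_+]$. So $\mu_\star$ charges $0$, which is therefore a minimizer.

We have $\phi_{\delta_0}(r)=-r-\log(1-r)$. By Lemma 2.1, $\mu_\star=\delta_0$ if and only if $\beta\le\beta_c$. The hypotheses of Theorem 1.2 on $W$ thus hold for every $\beta_0\ge\beta_c$, with $w_-=0$. We have $w_+=r_c$ when $\beta_0=\beta_c$, and both wells are charged when $\beta_0>\beta_c$. Also, $w_+\le\phi_{\mu_\star}'(w_+)=\xi_\star'(w_+)$ gives
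$$
w_+\ge(p\beta_0^2)^{-1/(p-2)}.\tag{5.1}
$$

*Step 2: The paramagnetic phase.* If $\beta(1+\varepsilon)\le\beta_c$, the arithmetic–geometric mean inequality gives
$$
\xi_L(x)\le\beta_c^2\sum_ix_i^p\le\sum_i\phi_{\delta_0}(x_i).
$$
By (2.2), $q^L=0$, and so $q_{\rm EA}=0$.

Conversely, suppose that $q_{\rm EA}=0$. Then $\phi_i=\phi_{\delta_0}$ for all $i$, and the zero configuration is a ground state. If $\beta_c<\beta'<\beta(1+\varepsilon)$, there are almost surely arbitrarily large boxes $B$ in which every $b_a$ is at least $\beta'c_a$. We may assume that $\bar r\ge r_c$. For a large such box, $r_c\mathbb 1_B$ has negative energy, which is a contradiction.

*Step 3: Conclusion.* Part (1) is Theorem 1.1. The first assertion of part (2) is Theorem 1.2 with $\beta_0=\beta$.

For the second assertion, we may take $\eta$ small. Apply Theorem 1.2 with $\beta_0=\beta_c$ and with $\eta/2$ in place of $\eta$, choosing $\varepsilon_0\le\eta$. On the interval $[\beta_c-\varepsilon_0,\beta_c+\varepsilon_0]$, the parameter $q_{\rm EA}$ takes no value in $(\eta/2,r_c-\eta/2)$. For small $\varepsilon$, it vanishes at the left endpoint, by Step 2. It exceeds $\eta/2$ at the right endpoint, by Proposition 2.5(2) and (5.1). Its oscillation is therefore at least $r_c-\eta$ at some point of the interval. $\square$
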